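\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathtools}
\usepackage[authoryear]{natbib}
\usepackage{tikz}
\usepackage[colorlinks,allcolors=blue!60!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{question}{Question}

\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\mean}{mean}
\newcommand{\CCC}{\mathcal C}
\newcommand{\dm}{d^{\mathrm m}}
\newcommand{\dc}{d^{\mathrm c}}

\title{The Core in Average-Loss Semi-Centroid Clustering\\ Admits No Constant Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In semi-centroid clustering, an agent pays for its distance to the center of its cluster and, in a second metric, for its distances to the members of that cluster. If only the farthest member counts, a constant-factor approximate core is known to exist. We prove that this fails if the average distance counts, and we determine the order of the best possible factor. For $n$ agents and $k\ge2$ clusters it is $\Theta(\tau/\log\tau)$, where $\tau=\lceil n/k\rceil$. The lower bound holds even when both metrics are one-dimensional Euclidean, and the upper bound is attained in polynomial time. More generally, for the power mean with exponent $p\ge1$, the best factor is $\Theta((\tau/\log\tau)^{1/p})$, uniformly in~$p$.
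\end{abstract}

\section{Introduction}\label{intro}
Proportional fairness asks for a division of $n$ agents into $k$ clusters from which no $\frac nk$ agents want to break away. A clustering is in the \emph{$\alpha$-core} if no coalition of at least this size can start a cluster of its own and thereby reduce the loss of every member by a factor larger than~$\alpha$. The notion was first studied in the \emph{centroid} model, where an agent's loss is its distance to a cluster center \citep{CFLM19,MS20}. There the factor $1+\sqrt2$ is always attainable \citep{CFLM19}, while factors below $2.1508$ are not \citep{CDO26}.

\citet{CMS24} introduced the core to the \emph{non-centroid} model, where the loss is the maximum or the average distance to the members of one's own cluster. For the max-loss they obtain the factor $2$, and \citet{BDKP25} rule out factors below $2^{1/5}$. The average loss suits applications such as clustered federated learning, in which every member of a cluster matters. For this loss, \citet{CMS24} prove a lower bound of $\frac{1+\sqrt3}{2}$ and an upper bound of $2\lceil\frac nk\rceil-3$, and they ask whether a constant factor is possible (their Open Question~2).

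Agents may well care about both aspects at once, for instance about where their team meets and about who is in it. \citet{CSY25} model this as \emph{semi-centroid} clustering. Their dual-metric loss adds a centroid loss in one metric to the max-loss in another. They show that the $3$-core is never empty and that a constant factor can be reached in polynomial time. Their theorem does not cover the average loss, which leaves the following semi-centroid version of the question of \citet{CMS24}.

\begin{question}\label{q:main}
In dual-metric semi-centroid clustering with the average loss, is there a constant $\alpha$ for which the $\alpha$-core is never empty? If not, what is the best possible factor?
\end{question}

The only earlier lower bounds that we know of are the constants inherited from the two special cases, and we know of no earlier upper bound for the general model. We show that no constant works and find the correct order of growth. The proofs apply to the \emph{$p$-mean loss} for every $p\ge1$. This is the average loss for $p=1$, and it tends to the max-loss as $p\to\infty$. Throughout, $\tau\coloneqq\lceil\frac nk\rceil$ and logarithms are binary.

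\begin{theorem}\label{thm:lower}
For all $p\ge1$, $k\ge2$ and $\tau\ge18$ there is an instance with $n=k\tau$ agents whose $\alpha$-core under the $p$-mean loss is empty for every
\[
\alpha\le\Bigl(\frac{\tau-1}{4\log\tau}\Bigr)^{1/p}.
\]
Both metrics of the instance are one-dimensional Euclidean, and every agent is located at a feasible center.
\end{theorem}

The construction builds on the idea of \citet{BDKP25}. A remote agent spoils one cluster, groups just short of $\frac nk$ agents compete for single agents, and the distances follow a geometric progression so that every step in a cycle of deviations gains the required factor. (Remote agents and almost full groups also occur in the lower bound of \citet{CMS24}.) Their cycle has five coalitions, and it closes because one coalition treats its members unequally, by a factor of~$2$. With the average loss, this imbalance can be as large as $\tau-1$. To exploit it, we use the second metric to create $\tau-1$ agents who join a deviation of the large group exactly when they are left out of its cluster. Each one who is let in makes the next one an attractive partner for that group.

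The logarithm in Theorem~\ref{thm:lower} cannot be removed.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for all $p\ge1$, every instance with $\tau\ge2$ has a $k$-clustering in the $c\,(\tau/\log\tau)^{1/p}$-core under the $p$-mean loss. For the average loss, such a clustering can be computed in polynomial time.
\end{theorem}

The answer to Question~\ref{q:main} is therefore $\Theta(\tau/\log\tau)$ for every $k\ge2$. Moreover, the constant-factor guarantee of \citet{CSY25} extends to the $p$-mean loss if and only if $p=\Omega(\log\tau)$.

\paragraph{Notation.}
An instance consists of a set $N$ of $n$ agents, a finite nonempty set $M$ of feasible centers, a number $k$, a pseudometric $\dm$ on $N$, and a pseudometric $\dc$ on $N\cup M$. For $i\in N$, a nonempty set $S\subseteq N$ and $x\in M$, let
\[
\mean_i(S)\coloneqq\Bigl(\frac1{|S|}\sum_{j\in S}\dm(i,j)^p\Bigr)^{1/p},
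\qquad
\loss_i(S,x)\coloneqq\mean_i(S)+\dc(i,x).
\]
By the triangle inequality and Minkowski's inequality, all $i,j\in N$ satisfy
\begin{equation}\label{eq:mink}
\mean_i(S)\le\dm(i,j)+\mean_j(S)
\qquad\text{and}\qquad
\dm(i,j)\le\mean_i(S)+\mean_j(S).
\end{equation}

A $k$-clustering $\CCC$ divides $N$ into at most $k$ clusters and gives each cluster a center from $M$. Different clusters may have the same center. If $i$ lies in the cluster $C$ with center $x$, then $\loss_i(\CCC)\coloneqq\loss_i(C,x)$. Given $\alpha\ge1$, an agent $i\in S$ \emph{improves} in $(S,y)$ if $\alpha\cdot\loss_i(S,y)<\loss_i(\CCC)$. The pair $(S,y)$ \emph{$\alpha$-blocks} $\CCC$ if $|S|\ge\tau$ and all members of $S$ improve. The $\alpha$-core is the set of $k$-clusterings that are not $\alpha$-blocked.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We start with $k=2$. Put
\[
\beta\coloneqq\frac{\tau-1}{4\log\tau},\qquad
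\alpha\coloneqq\beta^{1/p},\qquad
\gamma\coloneqq1+\frac1{2\beta}.
\]
It suffices to treat this value of $\alpha$. As $\tau\ge18$, we have $1\le\beta\le\frac\tau2$. Bernoulli's inequality gives $\gamma^{2\beta}\ge2$, and hence
\begin{equation}\label{eq:growth}
\gamma^{\tau-1}=\bigl(\gamma^{2\beta}\bigr)^{2\log\tau}\ge\tau^2\ge2\tau\beta.
\end{equation}

There are $2\tau-1$ \emph{regular} agents: a group $G$ of size $\tau-1$, an agent $o$, and a set $Z=\{z_1,\dots,z_{\tau-1}\}$. In addition there is one \emph{remote} agent $w$. Each metric is given by positions on the real line (see Figure~\ref{fig:lower}):
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
 & G & o & z_j & w\\\hline
\dm & 0 & -1 & \bigl((\gamma-1)\gamma^{j-1}\bigr)^{1/p} & R+F\\
\dc & 0 & 0 & D & 0
\end{array}
\]
Here $R$ is the largest $\dm$-distance between two regular agents, $D\coloneqq4\alpha R$, and $F\coloneqq2n\alpha(R+D)$. We take $M=\{0,D\}$, although the proof works for every set of real numbers that contains these two. Summing the geometric series shows that, for $g\in G$ and $1\le j\le\tau$,
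\begin{equation}\label{eq:prefix}
\dm(g,o)^p+\sum_{h=1}^{j-1}\dm(g,z_h)^p=\gamma^{j-1}.
\end{equation}

\begin{figure}
\centering
\begin{tikzpicture}[
  every node/.style={font=\small},
  one/.style={circle,draw,thick,fill=white,minimum size=2.5mm,inner sep=0pt},
  many/.style={rectangle,draw,thick,rounded corners=1mm,fill=gray!15,minimum height=6mm}
]
\node at (-3,0) {$\dm$};
\draw (-2.3,0)--(7.4,0);
\draw[densely dotted] (7.4,0)--(9.3,0);
\node[one,label=above:{$o$}] at (-1.8,0) {};
\node[many] at (0,0) {$G$};
\node[one,label=above:{$z_1$}] at (0.8,0) {};
\node[one,label=above:{$z_2$}] at (1.35,0) {};
\node[one,label=above:{$z_3$}] at (2.25,0) {};
\node at (4.4,0.35) {$\cdots$};
\node[one,label=above:{$z_{\tau-1}$}] at (6.7,0) {};
\node[one,label=above:{$w$}] at (9.3,0) {};

\node at (-3,-1.4) {$\dc$};
\draw (-2.3,-1.4)--(9.3,-1.4);
\node[many,label=below:{$0$}] at (0,-1.4) {$G,\,o,\,w$};
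\node[many,label=below:{$D$}] at (8,-1.4) {$Z$};
\end{tikzpicture}
\caption{The instance for $k=2$, not drawn to scale. Agents judge their fellow members on the upper line and their center on the lower line.}
\label{fig:lower}
\end{figure}

We will use three kinds of deviations, each by exactly $\tau$ agents:
\[
(G\cup\{o\},\,0),\qquad
(G\cup\{z_j\},\,0)\ \text{ for } z_j\in Z,\qquad
(Z\cup\{v\},\,D)\ \text{ for } v\in G\cup\{o\}.
\]
In each of them, every member has loss at most $R+D$, and a member located at the new center has loss at most $R$.

Let $\CCC$ be any clustering. Call a cluster \emph{clean} if it contains no remote agent, and call a regular agent \emph{stranded} if its cluster is not clean. Two observations apply to all of the above deviations.
\begin{itemize}
\item[(i)] A stranded member improves, because its loss in $\CCC$ is at least $F/n^{1/p}>\alpha(R+D)$.
\item[(ii)] A member improves if it is located at the new center and has $\dc$-distance at least $\frac D2$ from its center in $\CCC$, because $\frac D2>\alpha R$.
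\end{itemize}
At most one cluster of $\CCC$ is clean. If there is none, then $(G\cup\{o\},0)$ $\alpha$-blocks $\CCC$ by~(i). So let $C$ be the clean cluster and $x$ its center. All regular agents outside $C$ are stranded.

\paragraph{Case 1: $|x|\ge\frac D2$.}
Then $(G\cup\{o\},0)$ $\alpha$-blocks $\CCC$. Its members outside $C$ improve by~(i), and those in $C$ improve by~(ii).

\paragraph{Case 2: $|x|<\frac D2$, and $C$ misses some $v\in G\cup\{o\}$.}
Then $(Z\cup\{v\},D)$ $\alpha$-blocks $\CCC$. Agent $v$ and the agents in $Z\setminus C$ improve by~(i). Since $|x-D|>\frac D2$, the agents in $Z\cap C$ improve by~(ii).

\paragraph{Case 3: $C$ contains $G\cup\{o\}$, but not all of $Z$.}
Let $j$ be the smallest index with $z_j\notin C$. We claim that $(G\cup\{z_j\},0)$ $\alpha$-blocks $\CCC$. Agent $z_j$ improves by~(i). The cluster $C$ contains $o,z_1,\dots,z_{j-1}$ and has fewer than $2\tau$ members. So by \eqref{eq:prefix}, every $g\in G$ satisfies
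\[
\loss_g(\CCC)^p>\frac{\gamma^{j-1}}{2\tau}
=\beta\cdot\frac{(\gamma-1)\gamma^{j-1}}{\tau}
=\alpha^p\cdot\loss_g(G\cup\{z_j\},0)^p.
\]

\paragraph{Case 4: $C$ contains all regular agents.}
Every $i\in G\cup\{o\}$ has $\sum_{h\in C}\dm(i,h)^p\ge\gamma^{\tau-1}$. For $i\in G$ this is \eqref{eq:prefix} with $j=\tau$. It follows for $o$, which is at distance $1$ from $G$ and is farther than $G$ from each agent of $Z$. By \eqref{eq:growth},
\[
\loss_i(\CCC)^p>\frac{\gamma^{\tau-1}}{2\tau}\ge\beta=\alpha^p.
\]
As $\loss_i(G\cup\{o\},0)\le1$, the pair $(G\cup\{o\},0)$ $\alpha$-blocks $\CCC$.

\medskip
This proves the theorem for $k=2$. For larger $k$ we pad the instance as \citet{BDKP25} do. For each $s\in\{2,\dots,k-1\}$, add a group of $\tau$ remote agents at $\dm$-position $R+sF$ and $\dc$-position $0$, where $F$ is now defined with $n=k\tau$. Such a group has loss $0$ on its own with center $0$. It therefore $\alpha$-blocks $\CCC$ unless one of its members has loss $0$ in $\CCC$, which requires a cluster made up of agents from this group only. So we may assume that $k-2$ clusters are of this form. A further cluster contains $w$. Again at most one cluster is clean, and the argument above applies unchanged.\qed

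\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We first form groups in the manner of Greedy Capture \citep{CFLM19,CMS24} and then let agents move to clusters whose members they do not harm too much. This two-phase plan is due to \citet{CSY25}. What is new is the rule for admission. It has to stop the escalation of Section~\ref{sec:lower}, in which every admitted agent forces the admission of a more distant one. We show that a cluster needs to consider only $\tau$ distant candidates, because all others can be served elsewhere. An averaging argument in the spirit of region growing \citep{LR99} then yields a radius at which the escalation stops. Finally, we keep enough nearby agents together to dilute the effect of the distant ones.

Put
\[
q\coloneqq\Bigl\lceil\frac{\log\tau}{7}\Bigr\rceil,\qquad
K\coloneqq8\cdot2^{q/p},\qquad
\alpha\coloneqq\max\Bigl\{40K^6,\ 10\Bigl(\frac\tau q\Bigr)^{1/p}\Bigr\}.
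\]
Since $\log\tau\le4\tau^{1/7}$, we have $2^{6q}\le64\tau^{6/7}\le256\,\tau/\log\tau$. Thus $\alpha\le c\,(\tau/\log\tau)^{1/p}$ for an absolute constant $c$, which we have not tried to optimize. We construct a clustering in the $\alpha$-core.

A \emph{site} is a pair $\sigma=(a,x)\in N\times M$, and the distance of an agent $j$ from it is
\[
\delta_\sigma(j)\coloneqq\dm(j,a)+\dc(j,x).
\]
The triangle inequalities of the two metrics give, for all sites $\sigma,\sigma'$ and agents $i,j$,
\begin{equation}\label{eq:hop}
\delta_\sigma(j)\le\delta_{\sigma'}(j)+\delta_{\sigma'}(i)+\delta_\sigma(i).
\end{equation}

\paragraph{Step 1: Choosing sites.}
Let $T\coloneqq\lfloor n/\tau\rfloor$. For $t=1,\dots,T$, choose a site $\sigma_t=(a_t,x_t)$ and a set $B_t$ of $\tau$ agents outside $B_1\cup\dots\cup B_{t-1}$ so as to minimize
\[
r_t\coloneqq\max_{j\in B_t}\delta_{\sigma_t}(j).
\]
All sites are available in every round. We abbreviate $\delta_{\sigma_t}$ to $\delta_t$. Set $r(j)\coloneqq r_t$ for $j\in B_t$, and $r(j)\coloneqq\infty$ if $j$ lies in none of these sets. Then $r_1\le\dots\le r_T$, and every set $X$ of $\tau$ agents meets some $B_t$. If such a set $X$ avoids $B_1,\dots,B_{t-1}$, then
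\begin{equation}\label{eq:greedy}
r_t\le\max_{j\in X}\delta_\sigma(j)\qquad\text{for every site }\sigma.
\end{equation}

\paragraph{Step 2: Inviting agents.}
Call $j$ a \emph{candidate} for $t$ if $\dm(j,a_t)\le K^2r_t\le r(j)$. Let $W_t$ consist of the $\tau$ candidates with the smallest values of $\delta_t$, or of all candidates if there are fewer than $\tau$. Choose a radius $\rho_t\in\{2^{s/p}Kr_t : s=1,\dots,q\}$ with
\begin{equation}\label{eq:radius}
\sum_{j\in W_t:\ \dm(j,a_t)\le\rho_t}\dm(j,a_t)^p\ \le\ \frac{2\tau}{q}\,\rho_t^p.
\end{equation}
Such a radius exists. This is clear if $r_t=0$. Otherwise, fix $j\in W_t$ and sum $(\dm(j,a_t)/\rho)^p$ over those of the $q$ radii $\rho$ that are at least $\dm(j,a_t)$. The result is at most $1+\frac12+\frac14+\dots=2$. The total over all $j\in W_t$ is thus at most $2\tau$, and one of the radii contributes at most $2\tau/q$ to it. As $2^q\ge q$, the chosen radius satisfies
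\begin{equation}\label{eq:range}
8q^{1/p}r_t\le\rho_t\le K^2r_t.
\end{equation}

The agents \emph{invited} to cluster $t$ are those in
\[
I_t\coloneqq\{j\in N:\dm(j,a_t)\le3r_t\}\ \cup\ \{j\in W_t:\dm(j,a_t)\le\rho_t\}.
\]
The \emph{price} of agent $j$ is $\pi(j)\coloneqq\min\{\delta_t(j)+\rho_t: t\text{ with }j\in I_t\}$, with $\min\emptyset=\infty$. We record that
\begin{equation}\label{eq:near}
\delta_t(j)\le3r_t\quad\text{implies}\quad j\in I_t\ \text{ and }\ \pi(j)\le\delta_t(j)+\rho_t\le2K^2r_t.
\end{equation}

\paragraph{Step 3: Forming the clusters.}
Start with empty clusters $C_1,\dots,C_T$ with centers $x_1,\dots,x_T$. For $t=1,\dots,T$ in this order, let $U_t$ be the set of agents $j$ that have not been placed yet and satisfy
\[
\delta_t(j)\le3r_t\qquad\text{and}\qquad\pi(j)>r_t.
\]
If $|U_t|\ge\frac\tau2$, place all of $U_t$ in $C_t$ and call these agents \emph{settled in round $t$}. Otherwise nobody is placed in this round. After the last round, each unplaced agent of finite price joins a cluster to which it is invited and at which its price is attained. Any remaining agents form one more cluster with an arbitrary center.

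By \eqref{eq:near}, an agent of this last cluster lies in no $B_t$. If there is such an agent, then $T\tau<n\le k\tau$ and so $T\le k-1$. Discarding empty clusters, we therefore obtain a $k$-clustering $\CCC$. Each round of Step~1 examines $n|M|$ sites, and Step~2 examines $q$ radii per cluster. For $p=1$ the construction uses only rational arithmetic on the input distances and runs in polynomial time.

\begin{lemma}\label{lem:loss}
Let $j$ be an agent.
\begin{itemize}
\item[(a)] If $j$ is never settled, then $\loss_j(\CCC)\le\pi(j)$.
\item[(b)] If $j$ is settled in round $t$, then $\loss_j(\CCC)\le5q^{-1/p}\rho_t$.
\item[(c)] In either case, $\loss_j(\CCC)\le2K^2\pi(j)$.
\end{itemize}
\end{lemma}

\begin{proof}
An agent of infinite price is never settled, by \eqref{eq:near}, and there is nothing to prove for it. So let $j\in C_t$. By \eqref{eq:mink},
\[
\loss_j(\CCC)\le\delta_t(j)+\mean_{a_t}(C_t).
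\]
As $C_t\subseteq I_t$, we have $\mean_{a_t}(C_t)\le\rho_t$. This proves (a), and also (c) for agents that are never settled. If $j$ is settled in round $t$, the same bound and \eqref{eq:near} give $\loss_j(\CCC)\le2K^2r_t\le2K^2\pi(j)$, which completes~(c).

For (b), we have $|C_t|\ge\frac\tau2$. Every member of $C_t$ is within $\dm$-distance $3r_t$ of $a_t$ or is counted in \eqref{eq:radius}. Hence $\mean_{a_t}(C_t)^p\le(3r_t)^p+\frac4q\rho_t^p$, which implies $\mean_{a_t}(C_t)\le3r_t+4q^{-1/p}\rho_t$. Adding $\delta_t(j)\le3r_t$ and using $6r_t\le q^{-1/p}\rho_t$ from \eqref{eq:range} proves (b).
\end{proof}

The next lemma shows that little is lost by considering only $\tau$ candidates. Every agent within the radius $\rho_t$ is served well, whether or not it is invited to cluster $t$.

\begin{lemma}\label{lem:served}
If $\dm(j,a_t)\le\rho_t$, then $\loss_j(\CCC)\le4K^6\max\{\delta_t(j),r_t\}$.
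\end{lemma}

\begin{proof}
Write $\Delta\coloneqq\max\{\delta_t(j),r_t\}$. By Lemma~\ref{lem:loss}(c), it is enough to show $\pi(j)\le2K^4\Delta$.
\begin{itemize}
\item \emph{$j$ is not a candidate for $t$.} Since $\dm(j,a_t)\le K^2r_t$, this means $r(j)<K^2r_t$. Applying \eqref{eq:near} to the round $u$ with $j\in B_u$ gives $\pi(j)\le2K^2r(j)\le2K^4\Delta$.

\item \emph{$j\in W_t$.} Then $j\in I_t$, so $\pi(j)\le\delta_t(j)+\rho_t\le(1+K^2)\Delta$.

\item \emph{$j$ is a candidate outside $W_t$.} Then $|W_t|=\tau$, and $\delta_t(v)\le\Delta$ for all $v\in W_t$. Let $u$ be the first index for which $B_u$ meets $W_t$, and pick $v\in B_u\cap W_t$. By \eqref{eq:greedy} for the site $\sigma_t$, we have $r_u\le\Delta$. Since $v$ is a candidate for $t$, we also have $r_u=r(v)\ge K^2r_t$. Therefore
\[
\dm(j,a_u)\le\dm(j,a_t)+\dm(a_t,v)+\dm(v,a_u)\le2K^2r_t+r_u\le3r_u,
\]
and $j$ is invited to cluster $u$. By \eqref{eq:hop}, $\delta_u(j)\le\delta_t(j)+\delta_t(v)+\delta_u(v)\le3\Delta$. It follows that $\pi(j)\le3\Delta+\rho_u\le(3+K^2)\Delta$.\qedhere
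\end{itemize}
\end{proof}

\paragraph{There is no blocking coalition.}
Suppose that $(S,y)$ $\alpha$-blocks $\CCC$, and write $\ell_j\coloneqq\loss_j(S,y)$. Choose $a\in S$ so as to minimize $\mu\coloneqq\mean_a(S)$, and let $\delta$ denote the distance from the site $(a,y)$. By this choice and \eqref{eq:mink},
\begin{equation}\label{eq:medoid}
\mu\le\ell_j\qquad\text{and}\qquad\delta(j)\le2\ell_j\qquad\text{for all }j\in S.
\end{equation}
Let $X$ consist of the $\tau$ members of $S$ that are closest to $a$ under $\dm$. Then
\begin{equation}\label{eq:sum}
\sum_{j\in X}\dm(j,a)^p\le\tau\mu^p.
\end{equation}

Let $t$ be the first index such that some $i\in X$ lies in $B_t$ or is settled in round $t$, and fix such an agent $i$. In both cases $\delta_t(i)\le3r_t$, so Lemma~\ref{lem:served} gives $\alpha\ell_i<\loss_i(\CCC)\le12K^6r_t$. As $\alpha\ge40K^6$, we get $2\ell_i<r_t$. By \eqref{eq:medoid},
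\begin{equation}\label{eq:small}
\delta(i)<r_t\qquad\text{and}\qquad2\mu<r_t.
\end{equation}
In particular, $\dm(a,a_t)\le\delta(i)+\delta_t(i)\le4r_t$.

We claim that, for every $j\in X$,
\begin{equation}\label{eq:claim}
\dm(j,a)\le\tfrac12\rho_t\quad\text{implies}\quad\delta(j)<r_t.
\end{equation}
Assume that $\dm(j,a)\le\frac12\rho_t$ but $\delta(j)\ge r_t$. Then $\dm(j,a_t)\le\frac12\rho_t+4r_t\le\rho_t$ by \eqref{eq:range}, and $\delta_t(j)\le\delta(j)+4r_t\le5\delta(j)$ by \eqref{eq:hop}. Lemma~\ref{lem:served} and \eqref{eq:medoid} yield
\[
\loss_j(\CCC)\le20K^6\delta(j)\le40K^6\ell_j\le\alpha\ell_j.
\]
So $j$ does not improve, a contradiction that proves \eqref{eq:claim}.

The set $X$ avoids $B_1,\dots,B_{t-1}$, so by \eqref{eq:greedy} one of its members has $\delta$-value at least $r_t$. By \eqref{eq:claim}, this member has $\dm$-distance more than $\frac12\rho_t$ from $a$. Now \eqref{eq:sum} gives $\mu>\frac12\tau^{-1/p}\rho_t$. Using $\alpha\ge10(\tau/q)^{1/p}$ and \eqref{eq:range}, we conclude that
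\begin{equation}\label{eq:unhappy}
\loss_j(\CCC)>\alpha\mu>5q^{-1/p}\rho_t\ge r_t\qquad\text{for all }j\in X.
\end{equation}
This has two consequences.
\begin{itemize}
\item No member of $X$ is settled in round $t$, by Lemma~\ref{lem:loss}(b). Hence $i\in B_t$ and $\delta_t(i)\le r_t$.
\item Every $j\in X$ has $\pi(j)>r_t$. Otherwise $j$ cannot be settled in any round $u\ge t$, as $r_u\ge r_t$. It is not settled earlier either, by the choice of $t$. Then Lemma~\ref{lem:loss}(a) gives $\loss_j(\CCC)\le r_t$, contrary to \eqref{eq:unhappy}.
\end{itemize}

By \eqref{eq:sum}, at least $\frac\tau2$ members $j$ of $X$ have $\dm(j,a)\le2\mu$. Since $2\mu<r_t\le\frac12\rho_t$, each of them has $\delta(j)<r_t$ by \eqref{eq:claim}. Then \eqref{eq:hop} and \eqref{eq:small} give
\[
\delta_t(j)\le\delta(j)+\delta(i)+\delta_t(i)\le3r_t.
\]
These agents are unplaced at the start of round $t$ and have prices above $r_t$, so they all belong to $U_t$. Thus $|U_t|\ge\frac\tau2$, and they are settled in round $t$. This contradicts the first consequence, so $\CCC$ is in the $\alpha$-core.\qed

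\section{Outlook}\label{outlook}
For the average loss and large $\tau$, our proofs place the optimal factor between $\frac14-o(1)$ and $70$ times $\tau/\log\tau$. What is the leading constant, and does it depend on $k$? Our lower bound also relies on two metrics that disagree about which agents are close. It therefore does not apply to the purely non-centroid model of \citet{CMS24} or to the weighted single-metric model of \citet{CSY25}. How does the optimal factor grow with the distortion between the two metrics?

\end{document}
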